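\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ball}{\mathbb B}
\newcommand{\Ot}{\tilde O}
\newcommand{\Ft}{\tilde F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}

\title{Convex Optimization, Sampling and Volume Estimation\\ with Polynomially Many Queries and $\Ot(d^{3/2})$ Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized algorithm that minimizes any $1$-Lipschitz convex function over the $d$-dimensional unit ball to accuracy $\epsilon$, using $\poly(d,\log(1/\epsilon))$ function values and $d^{3/2}\log^{O(1)}(d/\epsilon)$ bits of memory. Quadratic memory is known to be necessary for the optimal query complexity. It is therefore not necessary for a polynomial one, and a tradeoff polynomially inside the unknown region of Woodworth and Srebro is achievable. The same memory suffices to round an arbitrary convex body given by a membership oracle, to sample from it, and to estimate its volume. All of these results follow from a compression theorem: an ellipsoid approximating a convex body can be recomputed from the oracle and $\Ot(d^{3/2})$ stored bits, however ill-conditioned the body is.
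\end{abstract}

\section{Introduction}

Two classical methods minimize a $1$-Lipschitz convex function over the unit ball $\Ball\subset\R^d$ with a first-order oracle. Subgradient descent makes $O(\epsilon^{-2})$ queries and keeps $O(d\log(1/\epsilon))$ bits. Cutting plane methods make $O(d\log(1/\epsilon))$ queries, which is optimal for small $\epsilon$ \cite{NY}, but keep at least $d^2$ bits. Woodworth and Srebro \cite{WS} asked what is possible between these extremes. They singled out the regime in which $1/\epsilon$ is superpolynomial in $d$ and $\log(1/\epsilon)$ is subpolynomial in $d$.

The published progress in this regime consists of lower bounds. Marsden, Sharan, Sidford and Valiant \cite{MSSV} proved that the optimal query complexity requires superlinear memory, and later work raised the requirement to nearly quadratic \cite{BZJa,CP,MNS}. These query lower bounds are all below $d^2$. They leave open whether an algorithm with $d^{2-\delta}$ bits can have the defining property of cutting plane methods, namely a number of queries polynomial in $d$ and $\log(1/\epsilon)$. For the related feasibility problem, deterministic algorithms cannot \cite{Bla}. We show that for optimization, randomized algorithms can.

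\begin{theorem}\label{thm:opt}
There is a randomized algorithm that, for every $d\ge2$, $\epsilon\in(0,1/2)$ and $1$-Lipschitz convex $f:\Ball\to\R$, outputs an $\epsilon$-optimal point with probability at least $2/3$. It uses $d^{3/2}\log^{O(1)}(d/\epsilon)$ bits of memory and $\poly(d,\log(1/\epsilon))$ queries, and it reads only function values.
\end{theorem}

No smoothness or other structure is assumed, and all exponents are absolute constants. The method also applies to the other basic oracle problems for convex bodies.

\begin{theorem}\label{thm:body}
Let $K$ be a convex body given by a membership oracle, with $\epsilon\Ball\subseteq K\subseteq\Ball$, and let $\delta\in(0,1/2)$. With $d^{3/2}\log^{O(1)}(d/(\epsilon\delta))$ bits of memory and $\poly(d,\log(1/\epsilon),1/\delta)$ queries, a randomized algorithm can
\begin{enumerate}
\item sample a point within total variation distance $\delta$ of uniform on $K$, up to the rounding of its coordinates;
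\item estimate the volume of $K$ within a factor $1\pm\delta$, with probability at least $2/3$.
\end{enumerate}
\end{theorem}

\subsection{Technical Overview and Contributions}

Random walk algorithms for these problems \cite{DFK,BV} need only linear memory, except for one object: an ellipsoid approximating the current body. We store about $\sqrt d$ vectors in its place, and recompute each entry of its matrix from the oracle when it is needed.

Suppose first that the gauge of the body were exactly quadratic near a few stored points. Finite differences would return its Hessians there, and their average could serve as the ellipsoid. There are three obstacles to doing this for a general body.

\paragraph{Curvature may be concentrated on kinks.}
We take a Moreau envelope along a random subspace of dimension $\Ot(\sqrt d)$. It can be evaluated to exponential accuracy, and outside an exponentially small set it agrees with a smooth function. A low-dimensional minimization then finds a single point near which this function is curved in $\sqrt d$ prescribed directions.

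\paragraph{A smooth function need not be nearly quadratic.}
Small relative deviations in the stiff directions can hide all the curvature in the flat ones. We use the deviations as a source of information. Differences of gradients are valid cuts for the ellipsoid, and we collect such cuts until no more can be found. We then prove that the gradient is nearly linear on the remaining ellipsoid, so finite differences along its axes succeed.

\paragraph{The cuts must be cheap to store.}
This is the main difficulty. Bisection along a suitable direction finds one cut, but storing that direction costs as much as storing the cut. Reusing a direction from many starting points may return the same cut every time, because large gradients can lie on exponentially thin sets that mask one another. Our main tool is the following.

\begin{quote}
\emph{Informal version of Theorem~\ref{thm:zoom}.} Suppose a random function on $\R^D$ has a nearly translation-invariant law and varies along every direction. Then we can find \emph{polylogarithmically} many vectors such that gradients of samples of the function, taken at points in their span, are robustly independent in $D/\mathrm{polylog}$ dimensions.
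\end{quote}

With $D\approx\sqrt d$, each stored vector pays for about $\sqrt d$ cuts.

\subsection{Related Work}

\paragraph{Memory lower bounds for convex optimization}
After \cite{MSSV}, the need for nearly quadratic memory at optimal query complexity was shown by Blanchard, Zhang and Jaillet \cite{BZJa} for deterministic algorithms and by Chen and Peng \cite{CP} for randomized ones. Menart, Nikolov and Shamir \cite{MNS} prove that randomized algorithms with $M$ bits need $\tilde\Omega(d^2/\sqrt M)$ queries. At the memory of Theorem~\ref{thm:opt}, some polynomial loss against cutting plane methods is therefore unavoidable.

\paragraph{Feasibility problems}
With only a separation oracle, Blanchard \cite{Bla} proves lower bounds polynomial in $1/\epsilon$ for deterministic algorithms with $d^{2-\delta}$ bits and randomized algorithms with $d^{5/4-\delta}$ bits. Yu and Blanchard \cite{YB} treat $\epsilon\le e^{-d}$. Those oracles may change their answers over time. We rely on repeated queries receiving the same answer, and on function values.

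\paragraph{Memory-limited algorithms}
The closest published algorithm is the recursive cutting plane method of \cite{BZJb}. With $\Ot(d^{3/2})$ bits it makes $(d\log(1/\epsilon))^{O(\sqrt d)}$ queries. Theorem~\ref{thm:opt} replaces that exponent by a constant. Liu, Nguyen and Yang \cite{LNY} show that ill-conditioned linear algebra is possible in nearly linear space, and we use this throughout.

\paragraph{Techniques}
Our outer loop follows \cite{DFK,BV}. The matrix iteration in Section~\ref{sec:zoom} is a variant of the iteration for Tyler's estimator, or Forster's radial isotropic position \cite{Tyl,For}. The differencing argument in Lemma~\ref{lem:linear} is modeled on the classical proof of the Darmois--Skitovich theorem.

\subsection{Future Work}

Theorem~\ref{thm:opt} gives an achievable tradeoff of the kind requested in Question~4 of \cite{WS}, for randomized algorithms. It does not settle their Question~2, which asks for polynomially many queries with $\Ot(d)$ bits. We also do not know whether a deterministic algorithm can match it. The degree of our polynomial is large, and we make no claim about running time.

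\section{Setup and Overview of Results}

We use the model of \cite{WS}, with randomness as in \cite{MSSV}.

\begin{definition}[$M$-bit randomized algorithm]
The algorithm keeps a state of $M$ bits between oracle calls and has read-only access to a finite random string. Its queries, state updates and output are arbitrary functions of the state, the string and the latest answer.
\end{definition}

Remark~\ref{rem:seed} removes the read-only string from Theorem~\ref{thm:opt}. Below, $\ell\ge\log d$ bounds the logarithms of the condition numbers involved, and $\Ot$ hides powers of $\ell$. ``Polynomial'' means polynomial in $d$ and $\ell$. We write $\|h\|_A=(h^\top Ah)^{1/2}$ and $D=\lceil\sqrt d\,\rceil$.

Real numbers, including samples of continuous random variables, are kept to $\Ot(1)$ bits. The resulting errors can be made smaller than $\exp(-\ell^{C})$ for any constant $C$. We count them with the evaluation and sampling errors, for which the proofs leave room.

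\subsection{Proof Strategy}

Each randomized subroutine reads its own segment of the random string. It can therefore be replayed exactly from its input and the \emph{address} of the segment, which takes $\Ot(1)$ bits. A matrix is \emph{implicit} if its entries are returned by such a subroutine. We need three known tools.

\begin{fact}[Linear algebra; see \cite{Ber,LNY} and Appendix~\ref{app}]\label{fact:la}
Entries of products, inverses and Cholesky factors of implicit $d\times d$ matrices, and their determinants, can be computed with polynomially many entry requests and $\Ot(d)$ additional bits.
\end{fact}

\begin{fact}[Low-dimensional minimization \cite{LSV}]\label{fact:min}
A convex function on a ball in $\R^r$ can be minimized to within $2^{-b}$ times its range, with constant probability, from $r^2\poly(b,\log r)$ values, each accurate to $\poly(b,\log r)$ bits.
\end{fact}

We run this algorithm by storing all its answers, which takes $\Ot(r^2)$ bits when $b=\Ot(1)$. Repeating it $d^2$ times and keeping the best point makes the failure probability $2^{-\Omega(d^2)}$.

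\begin{fact}[Sampling \cite{AK,LS}]\label{fact:walk}
Let $\Ball\subseteq K\subseteq\Gamma\Ball$ have gauge $\gamma(x)=\inf\{s>0:x\in sK\}$. A Metropolis walk, whose state is one point, samples within total variation distance $\delta$ of the density proportional to $e^{-\gamma}$ in $\poly(d,\Gamma,1/\delta)$ steps.
\end{fact}

The gauge is computed by bisection with membership queries. If $x$ has this density and $s$ is uniform in $[0,1]$, then $s^{1/d}x/\gamma(x)$ is uniform in $K$.

Call $(c,T)$ a \emph{$\Gamma$-rounding} of $K$ if $c+T\Ball\subseteq K\subseteq c+\Gamma T\Ball$, and put $R=10d$. Sampling improves a polynomial rounding to an implicit $R$-rounding. However, each layer of implicit computation multiplies the query cost by a polynomial, so only constantly many layers are affordable. Our main technical theorem resets the number of layers.

\begin{theorem}[Compression]\label{thm:compress}
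There is an absolute constant $C$ with the following property. Let $(c,T)$ be an $R$-rounding of $K\subseteq\Ball$, where $T$ is implicit and has singular values in $[2^{-\ell},1]$. With probability $1-2^{-\ell}$, an encoder with access to $T$ and the membership oracle outputs a string of $\Ot(d^{3/2})$ bits. From this string and the oracle, and \emph{without access to $T$}, a decoder computes any entry of a fixed matrix $T'$ with
\[
\|T^{-1}T'\|\le d^C,\qquad \|T'^{-1}T\|\le d^C .
\]
Both use $\Ot(d^{3/2})$ bits and polynomially many requests.
\end{theorem}

\subsection{Proof Components}\label{sec:comp}

In proving Theorem~\ref{thm:compress} we may assume that $d$ is large and $\ell\le d^{c_0}$ for a small constant $c_0$. Otherwise $d^2=\Ot(1)$ and we can store $T$. Thus every $\Ot(1)$ quantity below is at most $d^{1/20}$. For a large constant $C_1$, fixed in Section~\ref{sec:finish}, set
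\[
n=d^{C_1},\quad \kappa=(2^\ell nd)^{10},\quad S=\log\kappa,\quad \omega=e^{-2S^7},\quad b=\lceil S^8\rceil .
\]

The analysis uses the coordinates $x\mapsto c+Tx$. In them $\Ball\subseteq K\subseteq R\Ball$, so $\gamma$ is $1$-Lipschitz and $\gamma(x)\ge\|x\|/R$. All vectors, gradients and quadratic forms are \emph{stored} in the original coordinates. The decoder can then use them, and evaluate $\gamma$, without knowing $T$. The original Euclidean form is $T^\top T$.

Let $u$ have density proportional to $\exp(-d^22^\ell\|Tu\|)$. The decoder can sample $u$. We have $\E e^{\|u\|}\le2$ and $\Pr[\|u\|>1]\le e^{-d}$. A translation by $h$ changes the density by a factor of at most $\exp(d^22^\ell\|h\|)$.

The first component, proved in Section~\ref{sec:smooth}, replaces $\gamma$ by a smooth function.

\begin{lemma}[Smooth surrogate]\label{lem:surrogate}
With probability $1-o(1)$, the encoder finds $\Ot(\sqrt d)$ vectors that specify a function $F$, base points $x_1,\dots,x_p$, and a matrix $Z_0$ with orthonormal columns. The decoder can evaluate $F$ to $\Ot(1)$ bits. Let $\mu$ be the law of $x_i+u$ with $i$ uniform. There is a convex $\Ft$ with $0\preceq\nabla^2\Ft\preceq LI$, where $L=O(d^2)$, such that:
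\begin{enumerate}
\item The matrix $\bar H=\E_\mu\nabla^2\Ft$ satisfies $\bar H+Z_0Z_0^\top\succeq c_2I$. Here $c_2=d^{-O(1)}$ does not depend on $C_1$.
\item Fix a union of polynomially many affine subspaces of dimension at most $D$. With probability $1-e^{-2D}$ over $x\sim\mu$, we have $|F-\Ft|(x+h)\le2^{1-b}$ for all $h$ in the union with $\|h\|\le1/\kappa$.
\end{enumerate}
\end{lemma}

By the second property, finite differences of $F$ with step $2^{-b/2}$ along the original axes give $\nabla\Ft$ to accuracy $2^{-b/3}$ at all the points where we will need it.

The second component, proved in Section~\ref{sec:zoom}, does not involve convexity.

\begin{definition}[Field]
A \emph{field} is a random function $g:\R^D\to\R$ with three properties. First, $g$ and $\nabla g$ are $\kappa$-Lipschitz. Second, for each $z$, the law of $g(\cdot+z)$ has density at most $\exp(e^{-S^7}\|z\|)$ with respect to the law of $g$. Third, a sample is specified by an address, and with probability $1-e^{-D}$ it can be evaluated to accuracy $e^{-S^7}$ on all of $\{\|z\|\le e^{S^7}\}$.
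\end{definition}

\begin{theorem}[A quiet direction or a batch]\label{thm:zoom}
There is a procedure using $\Ot(D^2)$ bits and polynomially many evaluations of a field that, with probability $1-e^{-D/2}$, returns one of the following.
\begin{enumerate}
\item A \emph{quiet direction}: a unit vector $q$ with $\Pr[|g(2^{-j}q)-g(0)|\ge1]\le1/4$ for all integers $j\ge0$.
\item A \emph{batch}: a pool of $\Ot(1)$ vectors, addresses of $m=\lfloor D/S\rfloor$ samples $g_i$, and points $z_i$ given as linear combinations of the pool, such that
\[
\det\Big(I+10^5\sum_{i=1}^m\nabla g_i(z_i)\nabla g_i(z_i)^\top\Big)\ge4^m .
\]
\end{enumerate}
\end{theorem}

\subsection{Main Results}

We first derive Theorems~\ref{thm:opt} and~\ref{thm:body} from Theorem~\ref{thm:compress}. Take $\ell=O(\log(d/(\epsilon\delta)))$, with $\delta$ constant for Theorem~\ref{thm:opt}.

A \emph{refresh} starts from an implicit $d^{O(1)}$-rounding of $K$. It draws polynomially many nearly uniform samples by Fact~\ref{fact:walk} and stores their mean $c$. Their covariance is implicit, by replay. An isotropic convex body contains $\Ball$ and lies in $(d+1)\Ball$ \cite{KLS}. Hence a suitable multiple $T$ of the Cholesky factor of the covariance gives an $R$-rounding $(c,T)$, with any desired inverse polynomial failure probability. We compress it and discard the old rounding. The pair $(c,d^{-C}T')$ is an $Rd^{2C}$-rounding. Neither its quality nor its decoding cost depends on earlier refreshes.

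\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Subtract $\lfloor f(0)\rfloor$ from $f$, which requires storing only its residue modulo $4$. Let $f^*=\min f$ and $K(v)=\{x\in\Ball:f(x)\le v\}$. Start with $v=2$, so that $K(v)=\Ball$.

In each round, refresh $K(v)$. Let $x^*$ be a minimizer. Since $(c,T)$ is an $R$-rounding, the point $c+(c-x^*)/R$ lies in $K(v)$. Convexity gives
\[
v-f(c)\ge\frac{v-f^*}{R+1}.
\]
If $v-f(c)\le\epsilon/(R+1)$, output $c$, which is then $\epsilon$-optimal. Otherwise replace $v$ by $v'=(v+f(c))/2$, rounded up. The body $K(v')$ contains $c+(K(v)-c)/2$, so the compressed rounding of $K(v)$ gives a $2Rd^{2C}$-rounding of $K(v')$. We keep $v$ for as long as that decoder is in use.

The gap $v-f^*$ shrinks by a factor $1-1/(3R)$ per round, so there are $O(d\log(d/\epsilon))$ rounds. The gap stays above $\epsilon/(2R+2)$. Hence every $K(v)$ contains a ball of radius $\Omega(\epsilon/d)$, as Theorem~\ref{thm:compress} requires.
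\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:body}]
Let $K_j=K\cap2^j\epsilon\Ball$. Since $0\in K_j\subseteq K_{j+1}\subseteq2K_j$, a $\Gamma$-rounding of $K_j$ is a $3\Gamma$-rounding of $K_{j+1}$. After $O(\log(1/\epsilon))$ refreshes we have an implicit $d^{O(1)}$-rounding of $K$, and Fact~\ref{fact:walk} gives samples.

For the volume, work in the rounded coordinates and intersect $K$ with balls of radii $(1+1/d)^i$, as in \cite{DFK}. Consecutive volumes differ by a factor of at most $e$, so sampling estimates the $O(d\log d)$ ratios. Multiply their product by the volume of $\Ball$ and the determinant of the rounding.
\end{proof}

\begin{remark}[The random string]\label{rem:seed}
The algorithm of Theorem~\ref{thm:opt} asks only questions of the form ``$f(x)\le v$?'', from a fixed set of size $2^{\Ot(d)}$. There are thus at most $2^{2^{\Ot(d)}}$ tables of answers, and a table determines $f$ up to an error much smaller than $\epsilon$. By Hoeffding's inequality and a union bound, some fixed list of $2^{\Ot(d)}$ strings preserves the success probability for every table up to $0.01$ (Newman's argument \cite{New}). A random seed of $\Ot(d)$ bits, kept in memory, therefore suffices.
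\end{remark}

\section{Proof of the Compression Theorem}

The encoder begins with Lemma~\ref{lem:surrogate}. Define
\[
V=\nabla\Ft/\omega,\qquad \Delta_hV(x)=V(x+\omega h)-V(x).
\]
Then $\|\Delta_hV\|\le L\|h\|$. Call a function $W$ of $x$ \emph{small} if
\[
\Pr_{x\sim\mu}\big[\|W(x)\|>d^{C'}\big]\le d^{C'}/n,
\]
where $C'$ is an absolute constant that may change from line to line but \emph{does not depend on $C_1$}. Smallness is preserved by sums of $d^{O(1)}$ terms and by multiplication by $d^{O(1)}$, with exponents independent of $C_1$. It is also preserved by translation by $\omega h$ for $\|h\|\le\kappa$.

\subsection{Collecting cuts}

The encoder maintains an implicit matrix $B=T^\top T+\sum_iw_iw_i^\top$, initially with no \emph{cuts} $w_i$. Every cut will have norm $O(nL\sqrt d)$, and there will be at most $d^2$ cuts. Fix $\beta=d^{O(1)}$ large enough that $B\preceq\beta I$ throughout. Let $E$ be an implicit matrix with $E^\top BE=I$, obtained by Cholesky factorization in the original coordinates. Note that $\|E\|\le2^\ell$.

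For $\|k\|\le2\sqrt d$, put $G_k(x)=\omega^{-2}(\Ft(x+\omega k)-\Ft(x))$. Then $|G_k-\ip kV|\le2Ld$. For a $d\times D$ matrix $Q$ with orthonormal columns, define
\begin{equation}\label{eq:field}
g(z)=\sum_{j=1}^n\sigma_jG_k(x^{(j)}+\omega EQz),
\end{equation}
where the $x^{(j)}\sim\mu$ and the uniform signs $\sigma_j$ are independent. This is a field. Its two Lipschitz constants are at most $2nL\sqrt d\,4^\ell\le\kappa$. A translation by $z$ changes its law by a factor of at most $\exp(nd^24^\ell\omega\|z\|)$. By Lemma~\ref{lem:surrogate} it can be evaluated through $F$.

The procedure $\textsc{Sweep}(k)$ starts with $Q=(e_1,\dots,e_D)$ and applies Theorem~\ref{thm:zoom} to \eqref{eq:field}. If it gets a batch, it stops. If it gets a quiet direction $q$, it removes $Qq$ from the column span of $Q$, by passing to the orthogonal complement within that span. It then adds the next coordinate vector and repeats. When the coordinate vectors run out, a matrix $Q_0$ with $D-1$ columns remains. In that case the sweep \emph{passes}, and we set
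\[
U=E^{-\top}Q_0,\qquad P(k)=\beta\,U(U^\top U)^{-1}U^\top .
\]

\paragraph{A batch gives cuts.}
For each $i\le m$, let $w_i$ be $\sqrt{10^5}$ times the gradient of $h\mapsto\sum_j\sigma_jG_k(x^{(j)}+\omega h)$, for the sample $g_i$, at $h=EQz_i$. Then $\|w_i\|=O(nL\sqrt d)$ and $Q^\top E^\top w_i=\sqrt{10^5}\,\nabla g_i(z_i)$. Adding these cuts, as computed by finite differences, multiplies $\det B$ by at least $2^m$.

We store $k$, the images of the pool vectors under $EQ$, and the addresses and coefficients. This takes $\Ot(d)$ bits. The cuts can be recomputed from these data and $F$ alone, without $E$ or any earlier cut.

With $j$ cuts we have $2^j4^{-\ell d}\le\det B\le(1+jd^{O(1)})^d$. So there are $O(dS)$ cuts in total, in $\Ot(\sqrt d)$ batches.

\begin{lemma}\label{lem:sweep}
If $\textsc{Sweep}(k)$ passes, then $\ip k{\Delta_hV}$ is small for every $h$ with $\|h\|_{B+P(k)}\le2$.
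\end{lemma}

\begin{proof}
Let $q_1,q_2,\dots\in\R^d$ be the removed directions, which are orthonormal. L\'evy's inequality for independent symmetric variables states that $\Pr[\max_j|Y_j|\ge1]\le2\Pr[|\sum_jY_j|\ge1]$. Applied to \eqref{eq:field}, it gives $\Pr[|\Delta_{h}G_k|\ge1]\le1/n$ for every $h=2^{-j}Eq_i$. So $\ip k{\Delta_hV}$ is small for these $h$ and for their negatives.

For general $h$, let $y$ be its orthogonal projection onto the range of $U$. Then $\|y\|\le2/\sqrt\beta$, so $\Delta_yV$ is small and $\|y\|_B\le2$. The vector $h-y$ lies in $\ker U^\top$, so it equals $\sum_ic_iEq_i$ with $|c_i|\le4$. Expand the $c_i$ in binary. This writes $h-y$ as a sum of $O(dS)$ vectors $\pm2^{-j}Eq_i$ and a remainder of norm at most $1$. Telescoping finishes the proof.
\end{proof}

The encoder's main loop draws $J_0=\lceil DS^2\rceil$ standard Gaussian vectors $k_i$, conditioned on $\|k_i\|\le2\sqrt d$, and sweeps each of them. If a batch appears, it adds the cuts and starts again with new vectors. When all $J_0$ sweeps pass, it picks $j$ uniformly from $\{0,\dots,J_0-1\}$ and sets
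\[
B_*=B+P(k_1)+\dots+P(k_j).
\]

\subsection{The gradient is linear on the remaining ellipsoid}

Lemma~\ref{lem:sweep} leaves an exceptional subspace that depends on $k$. Taking a second difference removes it.

\begin{lemma}\label{lem:linear}
With probability $1-o(1)$, $\Delta_h\Delta_{h'}V$ is small for all $h,h'$ of $B_*$-norm at most $1$.
\end{lemma}

\begin{proof}
Condition on the final $B$. We may assume that a fresh sweep passes with probability at least $0.999$. Otherwise $J_0$ passes in a row would have been exponentially unlikely, and there are only polynomially many iterations. The matrices $P_i=P(k_i)$ are independent, with the law of a sweep conditioned on passing.

Let $\phi_j=\E\log\det(B+P_1+\dots+P_j)$. The increments of $\phi_j$ are nonnegative, and the first is $O(DS)$ because $P_1$ has rank less than $D$. By telescoping, the average of $2\phi_{j+1}-\phi_j-\phi_{j+2}$ over $j<J_0$ is $O(1/S)$.

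Let $P,P'$ be two fresh copies. In coordinates where $B_*=I$, put $X=(I+P)^{-1}$ and $X'=(I+P')^{-1}$. The second difference above is the expectation of
\[
-\log\frac{\det(I+P+P')}{\det(I+P)\det(I+P')}=-\log\det\big(I-(I-X)(I-X')\big)\ge0 .
\]
By Markov's inequality, with probability $1-o(1)$ over $B_*$, the last determinant is at least $1/2$ for all but an $o(1)$ fraction of pairs. For such a pair, $\|(I-X)^{1/2}(I-X')^{1/2}\|\le2^{-1/2}$. Hence $\|(I-X)+(I-X')\|\le1+2^{-1/2}$, and so $X+X'\succeq I/4$.

Any $h$ in the unit ball of $B_*$ is then $h_1+h_2$, where $h_1=X(X+X')^{-1}h$ and $h_2=X'(X+X')^{-1}h$. These satisfy
\[
\|h_1\|_{B_*+P}^2+\|h_2\|_{B_*+P'}^2=h^\top(X+X')^{-1}h\le4 .
\]
Call $(k,k')$ \emph{split} if every such $h$ can be written as $h_1+h_2$ with $\ip k{\Delta_{h_1}V}$ and $\ip{k'}{\Delta_{h_2}V}$ small and $\|h_1\|,\|h_2\|\le2^{\ell+1}$. By Lemma~\ref{lem:sweep}, split pairs have Gaussian measure at least $0.99$.

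Put $k''=k'+k/d$. The pair $(k,k'')$ is within $o(1)$ in total variation of $(k,k')$. So for a set of $k$ of measure at least $0.97$, there is a $k'$ for which both pairs are split. For such $k$, decompose $h=h_1+h_2$ using $(k,k')$, and $h'=h_1'+h_2'$ using $(k,k'')$. Up to small terms,
\[
\Delta_h\Delta_{h'}\ip kV=\Delta_{h_2}\Delta_{h_2'}\ip kV
=d\,\Delta_{h_2}\Delta_{h_2'}\ip{k''}V-d\,\Delta_{h_2'}\Delta_{h_2}\ip{k'}V ,
\]
and both terms on the right are small.

Finally, every vector $W$ has $|\ip kW|\ge\|W\|/2$ for a set of $k$ of measure at least $0.6$. Averaging over $k$ shows that $\Delta_h\Delta_{h'}V$ is small.
\end{proof}

\subsection{Putting things together}\label{sec:finish}

Let $h_1,\dots,h_d$ be the $B_*$-orthonormal basis given by Cholesky factorization in the original coordinates. Define a matrix $H_x$ by $H_xh_i=\Delta_{h_i}V(x)$. We claim that
\begin{equation}\label{eq:lin}
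H_xh-\Delta_hV(x)\ \text{ is small whenever }\|h\|_{B_*}\le1 .
\end{equation}
Indeed, $\Delta_{h+h'}V-\Delta_hV-\Delta_{h'}V=\Delta_h\Delta_{h'}V$. By Lemma~\ref{lem:linear}, the map $h\mapsto\Delta_hV$ is therefore additive on the unit ball of $B_*$, up to small errors. In particular it commutes with halving and with negation, up to small errors. Write $h=\sum_ic_ih_i$ and expand each $c_i$ to $O(S)$ binary digits. The remainder is controlled by $\|\Delta_hV\|\le L\|h\|$. This proves \eqref{eq:lin}.

Let $\hat H$ be the average of $H_x$ over $N_0$ samples from $\mu$. Let $y_1,\dots,y_d$ be orthonormal eigenvectors of $B_*$, with eigenvalues $\lambda_i^2$. The random vector $\lambda_i\Delta_{y_i/\lambda_i}V$ has norm at most $L$, and its mean is within $\kappa\omega$ of $\bar Hy_i$. So for some $N_0=d^{O(1)}$ independent of $C_1$, all $d$ sample means are within $c_2/(4\sqrt d)$ of $\bar Hy_i$ with probability $0.99$.

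Now fix $C_1$ so large that, with probability $0.99$, the error in \eqref{eq:lin} is at most $d^{C'}$ for all $N_0$ samples and all $h=y_i/\lambda_i$. Then
\[
\hat H=\bar H+E_1+E_2B_*^{1/2},\qquad\|E_1\|\le c_2/4,\quad\|E_2\|\le d^{C'+1}.
\]
For every $y$ we have $|y^\top E_2B_*^{1/2}y|\le\frac{c_2}4\|y\|^2+\frac{\|E_2\|^2}{c_2}\|y\|_{B_*}^2$. Together with Lemma~\ref{lem:surrogate} and $B_*\preceq(J_0+1)\beta I$, this shows that
\[
\hat A=\tfrac12(\hat H+\hat H^\top)+c_2^{-1}d^{2C'+2}B_*+Z_0Z_0^\top
\quad\text{satisfies}\quad
\tfrac{c_2}2I\preceq\hat A\preceq d^{O(1)}I .
\]
The decoder forms $\hat A$ in the original coordinates. It takes the columns of $T'$ to be the $\hat A$-orthonormal basis given by Cholesky factorization. Then $T'$ satisfies the bounds of Theorem~\ref{thm:compress}.

The stored string consists of:
\begin{itemize}
\item $c$ and the $\Ot(\sqrt d)$ vectors of Lemma~\ref{lem:surrogate};
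\item the $\Ot(\sqrt d)$ batches, of $\Ot(d)$ bits each;
\item for each of the $\Ot(\sqrt d)$ final sweeps, the vector $k_i$ and the small matrix $(U^\top U)^{-1}$;
\item the addresses needed for replay.
\end{itemize}
This is $\Ot(d^{3/2})$ bits. The decoder recovers each $U$ by replaying its sweep, which does not use $T$. The objects $F$, $B$, $E$, $U$, $B_*$, $(h_i)$, $\hat A$ and $T'$ form a constant number of implicit layers. Each layer uses $\Ot(d^{3/2})$ bits and polynomially many requests to earlier layers.

An attempt succeeds with probability at least $1/2$. The encoder abandons any attempt that exceeds its budget, and checks the result by computing the Frobenius norms of $T^{-1}T'$ and $T'^{-1}T$. Making up to $\lceil\ell\rceil$ attempts proves Theorem~\ref{thm:compress}.\qed

\section{The Gauge Has a Computable Smooth Surrogate}\label{sec:smooth}

This section proves Lemma~\ref{lem:surrogate}. Let $r=Db^2$, let $Y$ be a $d\times r$ standard Gaussian matrix, and define
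\[
F(x)=\min_{a\in\R^r}\big\{\gamma(x+Ya)+27d\|a\|^2\big\}.
\]
With probability $1-e^{-\Omega(d)}$ we have $\|Y\|\le3\sqrt d$. Then $F$ is convex and $1$-Lipschitz, the minimizer has $\|a\|\le1$, and $\gamma-1\le F\le\gamma$. Fact~\ref{fact:min} evaluates $F$. By a union bound, one segment of the random string works at all $2^{\Ot(d)}$ representable points. Let $\mu_0$ be the probability density proportional to $e^{-\gamma}$.

\subsection{The envelope is smooth at almost every point}

\begin{lemma}\label{lem:moreau}
With probability $1-o(1)$ over $Y$, there is a convex $\Ft\ge F$ with $0\preceq\nabla^2\Ft\preceq LI$ and $2^{O(b)}$-Lipschitz Hessian, such that $\mu_0\{\Ft-F>2^{-b}\}\le e^{-r/100}$.
\end{lemma}

\begin{proof}
Expectations over $Y$ are restricted to $\|Y\|\le3\sqrt d$. Put $\Pi=YY^\top/(54d)\preceq I/6$ and $L_0=864d$. For now, replace $\gamma$ in the definition of $F$ by a Gaussian mollification, so that $H=\nabla^2\gamma(p)\succ0$ at every $p$.

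The map $p\mapsto x=p+\Pi\nabla\gamma(p)$ is a bijection with Jacobian $\det(I+\Pi H)$, and $\nabla^2F(x)=H_F:=(H^{-1}+\Pi)^{-1}$. We claim that
\begin{equation}\label{eq:pointwise}
\E_Y\big[\det(I+\Pi H)\,(\|H_F\|-L_0)_+\big]\le6e^{-r/32}\det(I+H).
\end{equation}
For a top unit eigenvector $y$ of $H_F$,
\[
\det(I+\Pi H)(1+\|H_F\|/6)=\det\big(I+(\Pi+yy^\top/6)H\big)\le\det(I+H/3).
\]
If $H$ has at least $r/2$ eigenvalues that are at least $6$, then $\det(I+H/3)\le2^{-r/2}\det(I+H)$, and \eqref{eq:pointwise} follows.

Otherwise let $\mathcal V$ be the span of the corresponding eigenvectors. Except with probability $e^{-r/32}$, we have $\|Y^\top y_1\|\ge\|y_1\|$ for all $y_1\in\mathcal V$ \cite{DS}. For a unit vector $y=y_1+y_2$ with $y_1\in\mathcal V$ and $y_2\perp\mathcal V$, it follows that
\[
y^\top(H^{-1}+\Pi)y\ge\frac{\|y_2\|^2}6+\frac{(\|y_1\|-3\sqrt d\|y_2\|)_+^2}{54d}\ge\frac1{L_0}.
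\]
For the last step, use the first term if $\|y_2\|\ge1/(12\sqrt d)$ and the second otherwise. This proves \eqref{eq:pointwise}.

The function $\log\mu_0$ is $1$-Lipschitz. The change of variables $p\mapsto p+\nabla\gamma(p)$ thus gives $\int\det(I+H)\,\mu_0\le e$. Hence $\E_Y\E_{\mu_0}(\|\nabla^2F\|-L_0)_+=O(e^{-r/32})$. Integrating along a segment gives, for $\|h\|\le1$,
\[
\E_Y\E_{x\sim\mu_0}\big(F(x+h)+F(x-h)-2F(x)-L_0\|h\|^2\big)_+=O(e^{-r/32})\|h\|^2 .
\]
This bound survives the removal of the mollification, by uniform convergence.

Call $x$ \emph{good} if this second difference is at most $2L_0\|h\|^2$ for all $h=2^{-j}e_i$ with $0\le j\le b$. By Markov's inequality, with probability $1-o(1)$ over $Y$, the points that are not good have measure at most $e^{-r/100}$.

Let $x$ be good and $v\in\partial F(x)$. The convex function $h\mapsto F(x+h)-F(x)-\ip vh$ is nonnegative. It is at most $2L_04^{-j}$ at the points $\pm2^{-j}e_i$, and hence on the ball of radius $2^{-j}/\sqrt d$. It is also at most $2\|h\|$ everywhere. With $L=16L_0d$, we get for all $h$
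\[
F(x+h)\le F(x)+\ip vh+\tfrac L2\|h\|^2+2L_04^{-b}.
\]
Take the convex envelope of the infimum of these paraboloids over good $x$. It lies above $F$. It is $L$-smooth, because its conjugate is a supremum of $(1/L)$-strongly convex functions. Let $\Ft$ be its convolution with $N(0,4^{-b}I)$.
\end{proof}

Call $x$ \emph{safe} if $\|x\|\le d^3$ and $\Pr_u[(\Ft-F)(x+u)>2^{-b}]\le e^{-r/200}$. Since $\E e^{\|u\|}\le2$, the second condition fails on a set of $\mu_0$-measure at most $2e^{-r/200}$.

If all base points are safe, part~2 of Lemma~\ref{lem:surrogate} holds. Indeed, a translation by $\|h\|\le1/\kappa$ changes the density of $u$ by a factor of at most $2$. Both $F$ and $\Ft$ are $d^{O(1)}$-Lipschitz in the relevant region. A union bound over a net of size $2^{O(Db)}=e^{o(r)}$ then suffices.

\subsection{A few base points capture all the curvature}

Write $H(x)=\E_u\nabla^2\Ft(x+u)$. This function is $\kappa$-Lipschitz.

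\begin{lemma}\label{lem:base}
Given a $d\times D$ matrix $Z$ with orthonormal columns, the encoder finds, with probability $1-d^{-2}$, a safe point $x$ with $Z^\top H(x)Z\succeq c_1I$. Here $c_1=d^{-O(1)}$.
\end{lemma}

\begin{proof}
Put $\varrho=5dR$, $\tau=1/(\varrho\sqrt D)$ and $c_1=\tau/(4d^3D\varrho)$. Draw $x_0\sim\mu_0$ by Fact~\ref{fact:walk}. With overwhelming probability $\gamma(x_0)\le2d$. Then
\[
\mathcal K=\{z:\gamma(x_0+Zz)\le\gamma(x_0)+10\}
\]
lies in the ball of radius $\varrho$.

For fixed $z$, the law of $x_0+Zz$ restricted to the event $\gamma(x_0+Zz)\le\gamma(x_0)+11$ is at most $e^{11}\mu_0$. So, with overwhelming probability, $x_0+Zz$ is safe for every $z$ near $\mathcal K$ in a fixed $4^{-b}$-net.

Draw $N_1$ copies $u_j$ of $u$, and draw $y$ uniformly from $[-\tau,\tau]^D$. Define
\[
\varphi(z)=\frac1{N_1}\sum_j\Ft(x_0+Zz+u_j)+\frac{c_1}2\|z\|^2-\ip yz .
\]
We have $\varphi(0)\le\gamma(x_0)+2$, while $\varphi\ge\gamma(x_0)+7$ on $\partial\mathcal K$. So for every $y$ the minimizer $z(y)$ lies in $\mathcal K$. The same holds with $F$ in place of $\Ft$, and by safety the two versions agree to within $2^{1-b}$ on $\mathcal K$. By strong convexity, Fact~\ref{fact:min} finds a net point $\hat z$ within $2^{-b/3}$ of $z(y)$. Output $x=x_0+Z\hat z$.

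The Jacobian of $z(y)$ is $(\nabla^2\varphi)^{-1}$. Integrating in $y_i$ gives $\E\,\partial z_i/\partial y_i\le\varrho/\tau$. By Markov's inequality, $\nabla^2\varphi(z(y))\succeq4c_1I$ with probability $1-d^{-3}$.

For a large enough polynomial $N_1$, Hoeffding's inequality and a net of size $2^{O(Db)}$ give
\[
\|\nabla^2\varphi(z)-c_1I-Z^\top H(x_0+Zz)Z\|\le c_1\quad\text{for all }z\in\mathcal K.
\]
Since $H$ is $\kappa$-Lipschitz, the claim follows at $\hat z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:surrogate}]
It remains to prove part~1. Put $c_3=c_1/(16d)$ and $\Sigma=c_3I+\sum_iH(x_i)$, where the sum is over the base points found so far. Averaging polynomially many second differences of $F$ with step $\omega$ gives an implicit $\hat\Sigma$ with $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$. Factor $\hat\Sigma^{-1}=WW^\top$. Greedily select columns of $W$ whose squared distance from the span of those already selected exceeds $4/c_1$.

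Suppose $D$ columns are selected, and let $Z$ be an orthonormal basis of their span. Since $W^\top\hat\Sigma W=I$, we have $\det(Z^\top\Sigma Z)\le(c_1/2)^D$. Add the point given by Lemma~\ref{lem:base}. This multiplies $\det(Z^\top\Sigma Z)$ by at least $2^D$, and by interlacing it does the same to $\det\Sigma$. So this case occurs $O(\sqrt d\log d)$ times.

Otherwise let $Z_0$ be an orthonormal basis of the selected columns, and put $\Pi^\perp=I-Z_0Z_0^\top$. Then $\|W^\top\Pi^\perp\|^2\le4d/c_1$. Cauchy--Schwarz gives $\|\Pi^\perp y\|^2\le(8d/c_1)\,y^\top\Sigma y$ for all $y$. That is, $\Sigma\succeq2c_3\Pi^\perp$. Therefore $\sum_iH(x_i)+Z_0Z_0^\top\succeq c_3I$, and we may take $c_2=c_3/d$.
\end{proof}

\section{A Field with No Quiet Direction Has a Batch}\label{sec:zoom}

This section proves Theorem~\ref{thm:zoom}. We construct a random search that follows variations of $g$ of smaller and smaller amplitude, until a smoothed gradient is a multiple of a true gradient. Its steps are Gaussian, with only $\Ot(1)$ different covariances up to scale. We choose these covariances so that the gradients it finds stay spread out at every amplitude. Finally we show that all runs of the search can share $\Ot(1)$ Gaussian vectors.

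\subsection{The search}

Set
\[
\zeta=S^{-2},\quad\alpha=1/\kappa,\quad\Lambda=S^{11},\quad\theta=S^{-27},\quad a_t=8\theta^{t-1}\quad(1\le t\le t_*=\lceil S\rceil).
\]
Let $N$ be a sufficiently large power of $S$, let $J$ be a much larger power of $S$ (both rounded to integers), and put $\eta=S^5/J$. A \emph{shape} is a positive definite $D\times D$ matrix with condition number at most $\kappa^4$. The letter $\xi$ denotes a fresh standard Gaussian vector.

A \emph{wave} of amplitude $a$ is the function $\chi(y)=\dist(y+\phi,p\mathbb Z)$, with $p$ uniform in $[a,2a]$ and $\phi$ uniform in $[0,p]$. It is $1$-Lipschitz and takes values in $[0,a]$.

A \emph{run} goes through levels $1,\dots,t_*$. Level $t$ has a \emph{source}, which is a distribution of pairs $(g,X)$. At level $1$, $g$ is a fresh sample of the field and $X=0$. Given a shape $A$, the run makes $N$ independent \emph{proposals}, each as follows.
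\begin{enumerate}
\item Draw $(g,X)$ from the source, a wave $\chi$ of amplitude $a_t$, and $\log s$ uniformly from $[-S^6,S^6]$. Put $z=X+sA^{-1/2}\xi$.
\item Let $v$ be the gradient at $z$ of the convolution $(\chi\circ g)*N(0,s^2A^{-1})$. Then $\|v\|\le\kappa$ and $\|v\|_{A^{-1}}\le a_t/s$.
\item Estimate $v$ by sampling, from $v=s^{-1}A^{1/2}\,\E[\xi\,\chi(g(z+sA^{-1/2}\xi))]$. Project the estimate onto $\kappa\Ball$ in the $A^{-1}$-norm, and call the result $\hat v$. With probability $1-O(e^{-D})$ it is \emph{accurate}, meaning that $\|\hat v-v\|_{A^{-1}}\le a_t/(Ds)$.
\end{enumerate}
A proposal is \emph{resolved} if $s\|\hat v\|_{A^{-1}}\ge a_t/\Lambda$. The resolved proposal with the largest $\|\hat v\|_{A^{-1}}$ is the \emph{particle} of level $t$. The next source keeps its function $g$ and draws $X\sim N(z,s^2A^{-1})$. If no proposal is resolved, the run dies, and $\hat v=0$ from then on.

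At level $t$ the run picks its shape uniformly from a list $A_0,\dots,A_{J-1}$. These lists are built level by level, from independent training runs. Start with $A_0=I$. For a run that uses $A_w$ at level $t$, define
\begin{equation}\label{eq:update}
Z_w=\E\,\frac{\hat v\hat v^\top+\alpha I}{\|\hat v\|_{A_w^{-1}}^2+\alpha\tr A_w^{-1}},\qquad A_{w+1}=A_w+\eta D\hat Z_w .
\end{equation}
Here $\hat Z_w$ is the average of the same quantity over polynomially many runs. We take enough runs that $A_w^{-1/2}(\hat Z_w-Z_w)A_w^{-1/2}$ has trace norm at most $1/D$, except with probability $e^{-D}$.

Every summand has condition number at most $1+\kappa^3$, so each $A_w$ is a shape. Since $\tr(A_w^{-1}\hat Z_w)=1$, we have
\begin{equation}\label{eq:detup}
\log\det A_w\le\eta Dw,\qquad I\preceq A_w\preceq e^{2S^5}I .
\end{equation}

Before a shape is used at level $1$, we test a unit eigenvector $q$ for its smallest eigenvalue. For each $j\le2S$, we estimate $\Pr[|g(2^{-j}q)-g(0)|\ge1]$ to within $1/16$; for larger $j$ this probability is zero. If all the estimates are at most $3/16$, we return the quiet direction $q$. From now on, suppose that this never happens.

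\begin{lemma}[A run uses little information]\label{lem:info}
At every level, the law of $g(\cdot+X)$, restricted to surviving runs, has density at most $e^{S^2}$ with respect to the law of the field. The same holds for $g(\cdot+z)$ at the final particle, conditionally on all the Gaussian vectors used for moves, provided they have norm at most $\kappa$.
\end{lemma}

\begin{proof}
Draw all shapes, scales and Gaussian vectors in advance. They are independent of the samples of the field. There are at most $N^{t_*}$ ways to select the proposals. For each of them, the displacement is a function of the variables drawn in advance, and it is a sum of at most $2t_*$ steps of length at most $e^{S^6}\|\xi\|$. So each way contributes density at most $2$. Finally, $2N^{t_*}\le e^{S^2}$.
\end{proof}

\subsection{Slopes pass from one level to the next}

Consider a particle with shape $A$, and another shape $A'$. Let $\nu$ be the unit vector along $A^{-1/2}\hat v$, and put $M=A^{1/2}A'^{-1}A^{1/2}$. The \emph{certified slope} $\rho(A')$ is defined by
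\[
\rho(A')^2=\|\hat v\|_{A^{-1}}^2\exp(\nu^\top\log(M)\,\nu),
\]
with $\rho=0$ for a dead run. By Jensen's inequality, $\rho(A')\le\|\hat v\|_{A'^{-1}}$. We use $\rho$ because the larger quantity may consist mostly of estimation error.

We track two potentials:
\begin{align*}
\Phi_t(A)&=\E\log\big(\|\hat v\|_{A^{-1}}^2+\alpha\tr A^{-1}\big)+\tfrac1D\log\det A,\\
\Psi_t(A')&=\E\log\big(\rho(A')^2+\alpha\tr A'^{-1}\big)+\tfrac1D\log\det A' .
\end{align*}
In $\Phi_t(A)$ the run uses $A$ at level $t$. In $\Psi_t$ it uses a random shape from its list. Put $\Psi_0=0$. With the determinant terms included, both integrands lie in $[-S,7S]$.

\begin{lemma}[From a particle to a segment]\label{lem:segment}
Consider an accurate particle of amplitude $a$, and put $\rho=\rho(A')$. There is a vector $h$ with
\[
\|h\|_{A'}\le\frac{\theta a}{8\rho},\qquad\|h\|_A\le s,\qquad\ip vh\ge\Big(1-\frac\zeta2\Big)\frac{\theta a}8 .
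\]
For $X\sim N(z,s^2A^{-1})$, we have $|g(X+h)-g(X)|\ge(1-2\zeta)\theta a/8$ with probability at least $S^{-30}$.
\end{lemma}

\begin{proof}
Let $\bar M=M/\exp(\nu^\top\log(M)\nu)$. Its eigenvalues $\lambda$ satisfy $\log\lambda\le8S$, so $\min(\lambda,9S)\ge1+\log\lambda$. Put $y=\min(\bar M,9S)\,\nu$, where the minimum is applied to the eigenvalues. Then
\[
\ip\nu y\ge1,\qquad y^\top\bar M^{-1}y\le\ip\nu y,\qquad\|y\|\le9S.
\]
Let $h$ be the multiple of $A^{-1/2}y$ with $\ip{\hat v}h=\theta a/8$. The bound on $\|h\|_{A'}$ follows. Since the particle is resolved, $\|h\|_A/s\le9S\Lambda\theta/8\le2S^{-15}$. Accuracy then gives the bound on $\ip vh$.

Let $\psi=\chi\circ g$. The second derivative of its Gaussian smoothing along $h$ is at most $a\|h\|_A^2/s^2$ in absolute value. Hence $\E[\psi(X+h)-\psi(X)]\ge(1-\zeta)\theta a/8$. This difference is at most $a$, and at most $|g(X+h)-g(X)|$. The probability in question is therefore at least $\zeta\theta/8$.
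\end{proof}

Call a proposal \emph{aligned} if $|\ip v{z-X}|>S^2s\|v\|_{A^{-1}}$.

\begin{lemma}[From a segment to a particle]\label{lem:step}
Fix a source of amplitude $a=a_t$, a shape $A\succeq I$, a number $\rho\in[e^{-2S^5},\kappa]$, and a vector $h$ with $\|h\|_A\le a/(8\rho)$. Suppose that:
\begin{enumerate}
\item $|g(X+h)-g(X)|\ge(1-2\zeta)a/8$ with probability at least $S^{-30}$;
\item $\E\,\pi(g(\cdot+X+\lambda h))\le2\sqrt{\E\,\pi(g(\cdot+X))}$ for all $\lambda\in[0,1]$ and all $[0,1]$-valued functionals $\pi$;
\item a proposal is aligned with probability at most $e^{-S^2}$.
\end{enumerate}
Then a proposal satisfies $\|v\|_{A^{-1}}\ge\max\{(1-4\zeta)\rho,\ 2a/(\Lambda s)\}$ with probability at least $S^{-O(1)}$. The exponent does not depend on $N$ or $J$.
\end{lemma}

\begin{proof}
Use coordinates in which $A=I$. Put $\tau=(1-4\zeta)\rho$, $\psi=\chi\circ g$ and $\psi_s=\psi*N(0,s^2I)$. Call a proposal \emph{successful} if it satisfies the conclusion, and let $p$ be the probability of success. For fixed $g$, $\chi$, $s$ and $X=y$, let $\pi_s(y)$ and $\pi'_s(y)$ be the probabilities that the proposal is successful and aligned, respectively.

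Let $\sigma_0=2a/(\Lambda\tau)$, and draw $\sigma$ log-uniformly from $[\sigma_0,e\sigma_0]$. This interval lies within the range of $s$. The heat equation and Gaussian integration by parts give
\[
\frac{d}{ds}\psi_{\sqrt2s}(y)=2\,\E\ip{\nabla\psi_s(y+s\xi)}\xi .
\]
For $s\le\sigma$, an unsuccessful proposal has $\|v\|\le2ea/(\Lambda s)$, and every proposal has $\|v\|\le a/s$. The derivative is therefore at most
\[
\frac{2a}s\Big(\frac{2eS^2}\Lambda+S^2\pi_s(y)+\sqrt{D\pi'_s(y)}\Big)
\]
in absolute value. Integrate from $s=e^{-S^6}$, where the smoothing error is negligible because $\psi$ is $\kappa$-Lipschitz. We obtain
\[
|\psi(y)-\psi_{\sqrt2\sigma}(y)|\le\frac{\zeta a}{16}+2a\int\Big(S^2\pi_s(y)+\sqrt{D\pi'_s(y)}\Big)\frac{ds}s .
\]
Also, $\|\nabla\psi_{\sqrt2\sigma}(y)\|\le\E\|\nabla\psi_\sigma(y+\sigma\xi)\|\le\tau(1+\Lambda\pi_\sigma(y))$.

Apply the first bound at $X$ and at $X+h$, and the second along the segment between them. This gives
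\[
|\psi(X+h)-\psi(X)|\le(1-3\zeta)a/8+a\mathcal E ,
\]
where $\mathcal E\ge0$ collects the terms involving $\pi$ and $\pi'$. By hypotheses 2 and 3,
\[
\E\,\mathcal E\le S^{O(1)}\big(\sqrt p+\sqrt D\,e^{-S^2/4}\big).
\]
By hypothesis 1 and Lemma~\ref{lem:wave}, $|\psi(X+h)-\psi(X)|\ge(1-2\zeta)a/8$ with probability at least $S^{-30}/100$. Thus $\E\,\mathcal E\ge S^{-32}/800$. Since $D\le e^S$, it follows that $p\ge S^{-O(1)}$.
\end{proof}

\begin{lemma}\label{lem:descent}
For every shape $A$ in the list of level $t$, we have $\Phi_t(A)\ge\Psi_{t-1}(A)-20\zeta$.
\end{lemma}

\begin{proof}
We first check hypothesis 3. For a fresh field and $X=0$, translating by $z$ makes $v$ independent of $\xi$, and changes the density by at most $\exp(e^{-S^7}\|z\|)$. By Cauchy--Schwarz, the proposal is aligned with probability at most $3e^{-S^4/4}$. Lemma~\ref{lem:info} and Markov's inequality now show that hypothesis 3 holds for the source, except with probability $e^{-S^2}$ over the previous particle.

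At level $1$, the test failed, so some $h=2^{-j}q$ satisfies hypothesis 1. We may take $\rho=(\det A)^{-1/(2D)}$. Hypothesis 2 holds by the definition of a field.

At later levels, take $\rho=\rho(A)$ for the previous particle. If $\rho^2\le\zeta\alpha\tr A^{-1}$, then even $\hat v=0$ loses at most $\zeta$ in the logarithm. Otherwise $\rho$ is in the required range by \eqref{eq:detup}, and Lemma~\ref{lem:segment} supplies $h$ and hypothesis 1. The shift $h$ has length at most one standard deviation of the Gaussian $X$, so Cauchy--Schwarz gives hypothesis 2.

Choose $N$ so that one of the $N$ proposals is successful with probability $1-e^{-S}$. A successful accurate proposal is resolved and has $\|\hat v\|_{A^{-1}}\ge(1-5\zeta)\rho$. The exceptional events have probability $O(e^{-S})$, and they change the integrand by at most $8S$.
\end{proof}

\subsection{The list of shapes covers all directions}

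The danger in \eqref{eq:update} is that every shape might produce gradients in only a few directions. The next lemma shows that this can happen for few values of $w$.

\begin{lemma}\label{lem:spread}
At every level, $\log\det A_J\ge D(S^5-\zeta)$.
\end{lemma}

\begin{proof}
Put $\Delta_w=A_w^{-1}-A_{w+1}^{-1}$ and $e_w=\tr(\Delta_w\hat Z_w)$. By concavity,
\[
\log\det A_{w+1}-\log\det A_w\ge\eta D\tr(A_{w+1}^{-1}\hat Z_w)=\eta D(1-e_w).
\]
It suffices to bound $\sum_we_w$ by a power of $S$ that does not depend on $J$.

Condition on the list, and let $v_w$ be the vector $v$ of a single proposal with shape $A_w$. A particle is resolved and is one of $N$ proposals. Hence
\[
e_w\le2N\Lambda^2\,\E\frac{s^2\|v_w\|_{\Delta_w}^2}{a_t^2}+\frac{\tr\Delta_w}{\tr A_w^{-1}}+O(1/D).
\]
The middle terms sum to at most $\log(\tr A_0^{-1}/\tr A_J^{-1})\le S^5$, by \eqref{eq:detup}. The last terms sum to $o(1)$.

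For the first terms, fix $s$ and $\chi$, and put $\psi_w=(\chi\circ g)*N(0,s^2A_w^{-1})$. Couple Gaussian vectors $Y_w\sim N(0,s^2A_w^{-1})$ so that the increments $Y_w-Y_{w+1}$ are independent, with covariances $s^2\Delta_w$. Consider
\[
\Theta=\sum_w\frac{s^2\|\nabla\psi_w(X+Y_w)\|^2_{\Delta_w}}{a_t^2}.
\]
Let $\Theta'$ be the same sum taken at the points $Y_w-Y_0$.

For fixed $g$, the sequence $\psi_w(Y_w-Y_0)/a_t$ is a martingale with values in $[0,1]$. The $w$-th term of $\Theta'$ is the variance of the linear part of its next increment, and so is at most the conditional variance of that increment. Each term is therefore at most $1$, and the conditional expectation of any tail of the sum is at most $1$. Repeated use of Markov's inequality gives $\Pr[\Theta'\ge3j]\le2^{-j}$.

For a fresh field and $X=0$, translation by $Y_0$ and Cauchy--Schwarz give $\Pr[\Theta\ge3j]\le2^{1-j/2}$. By Lemma~\ref{lem:info}, the actual source loses at most a further factor $e^{S^2}$. Hence $\E\,\Theta=O(S^2)$, and $\sum_we_w=O(N\Lambda^2S^2)$.
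\end{proof}

\begin{lemma}\label{lem:boost}
For every shape $A'$, we have $\Psi_t(A')\ge\frac1J\sum_{w<J}\Phi_t(A_w)-3\zeta$.
\end{lemma}

\begin{proof}
Scaling $A'$ does not change $\Psi_t(A')$, so assume $\|A'\|=1/e$. Put $m_0=-\frac1D\log\det A'\le4S+1$. The function $\frac12\log^2\lambda$ is concave for $\lambda\ge e$. Therefore
\[
\Omega(A)=\tfrac12\tr\log^2(A'^{-1/2}AA'^{-1/2})
\]
is concave on $\{A\succeq I\}$. With $M_w=A_w^{1/2}A'^{-1}A_w^{1/2}$, its tangent at $A_w$ gives
\[
\Omega(A_{w+1})-\Omega(A_w)\le\eta D\tr\big(A_w^{-1/2}\hat Z_wA_w^{-1/2}\log M_w\big).
\]
We have $\Omega(A_0)\le\frac D2(m_0^2+16S^2)$. By Lemma~\ref{lem:spread} and Cauchy--Schwarz, $\Omega(A_J)\ge\frac D2(m_0+S^5-\zeta)^2$. Sum over $w$, and replace $\hat Z_w$ by $Z_w$ at a cost of $\|\log M_w\|/D\le\zeta$. This gives
\begin{equation}\label{eq:regret}
\frac1J\sum_w\tr\big(A_w^{-1/2}Z_wA_w^{-1/2}\log M_w\big)\ge m_0+\frac{S^5}2-3\zeta .
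\end{equation}

Consider one particle with shape $A=A_w$. Put $\iota=\|\hat v\|^2_{A^{-1}}+\alpha\tr A^{-1}$ and $p=\|\hat v\|_{A^{-1}}^2/\iota$. Its contribution to $A^{-1/2}Z_wA^{-1/2}$ is
\[
W=p\,\nu\nu^\top+(1-p)A^{-1}/\tr A^{-1}.
\]
By convexity of the exponential,
\[
\exp\tr(W\log M_w)\le p\,e^{\nu^\top\log(M_w)\nu}+(1-p)\frac{\tr A'^{-1}}{\tr A^{-1}}=\frac{\rho(A')^2+\alpha\tr A'^{-1}}\iota .
\]
Take logarithms, and average over the particle and over $w$. The lemma follows from \eqref{eq:regret}, because the average of $\frac1D\log\det A_w$ is at most $S^5/2$ by \eqref{eq:detup}.
\end{proof}

\begin{lemma}\label{lem:final}
Fix a subspace of dimension at most $D/S$. With probability at least $1/(4S)$, the run survives and $\nabla g(z)$ at its final particle is at distance at least $0.01$ from the subspace.
\end{lemma}

\begin{proof}
Let $\Pi$ project onto the subspace, and take $A'=I+(\kappa^4-1)\Pi$. Lemmas~\ref{lem:descent} and~\ref{lem:boost} give $\Psi_{t_*}(A')\ge-23\zeta t_*\ge-1$. Since $\frac1D\log\det A'\le4$, we get $\E\log(\rho^2+D/\kappa)\ge-5$. The integrand is at most $3S$, so it is at least $-6$ with probability at least $1/(3S+6)$. On this event $\rho\ge0.045$.

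If the particle is also accurate, Lemma~\ref{lem:segment} gives $\|v\|_{A'^{-1}}\ge\rho/2$. Moreover $\|\hat v\|\ge\rho$ and $s\|\hat v\|_{A^{-1}}\le2a_{t_*}$. So the smoothing radius satisfies
\[
s\sqrt{\tr A^{-1}}\le50a_{t_*}\kappa^2\sqrt D\le\kappa^{-2}.
\]
Since $|\chi'|\le1$ and $\nabla g$ is $\kappa$-Lipschitz, $v$ is within $1/\kappa$ of $\lambda\nabla g(z)$ for some $|\lambda|\le1$. Thus $\|\nabla g(z)\|_{A'^{-1}}\ge0.02$. The component of $\nabla g(z)$ inside the subspace contributes at most $1/\kappa$ to this norm.
\end{proof}

\subsection{All runs can share one pool}

\begin{proof}[Proof of Theorem~\ref{thm:zoom}]
Let $\Xi$ be the concatenation of the at most $2Nt_*$ Gaussian vectors that a run uses for its moves. Given $\Xi$, let $\varphi(\cdot\mid\Xi)$ be the density of the final gradient $\nabla g(z)$, on surviving runs, with respect to the law of $\nabla g(0)$. Set $\varphi=0$ on the negligible event $\|\Xi\|>\kappa$. By Lemma~\ref{lem:info}, $\varphi\le e^{S^2}$.

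Draw $P=\lceil S^{17}\rceil$ independent copies $\Xi_1,\dots,\Xi_P$. A \emph{pooled run} uses $\Xi_\sigma=P^{-1/2}\sum_l\sigma_l\Xi_l$ with fresh signs $\sigma_l$, and all its other randomness is fresh. Its final point is a linear combination of the $\Ot(1)$ vectors $A^{-1/2}\xi$, where $A$ ranges over the lists and $\xi$ over the blocks of the $\Xi_l$. These vectors are the pool.

Fix a value of the gradient, and let $\bar\varphi$ be the mean of $\varphi$ there. For independent signs $\sigma,\sigma'$, the standard Gaussians $\Xi_\sigma$ and $\Xi_{\sigma'}$ have correlation at most $\lambda=S^{-7}$ in absolute value, except with probability $e^{-3S^2}$. For such signs, Gaussian hypercontractivity \cite{Nel} gives
\[
\E\,\varphi(\Xi_\sigma)\varphi(\Xi_{\sigma'})\le(\E\varphi^{1+\lambda})^{2/(1+\lambda)}\le\bar\varphi^2\,(e^{S^2}/\bar\varphi)^{2\lambda}.
\]
So if $\bar\varphi\ge S^{-2}$, the variance of $\E_\sigma\varphi(\Xi_\sigma)$ over the pool is $O(S^{-5})\bar\varphi^2$. If $\bar\varphi<S^{-2}$, its mean absolute deviation is at most $2S^{-2}$. Now integrate over the gradient. With probability at least $1/2$ over the pool, the law of a pooled run's gradient is within $6S^{-2}$ of the original law.

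For such a pool, Lemma~\ref{lem:final} holds for pooled runs with probability $1/(5S)$, simultaneously for all subspaces. Make $D^2$ pooled runs, and compute their gradients by finite differences. Keep a gradient whenever it is at distance at least $0.0075$ from the span of those already kept, until there are $m$ of them. If this fails, try a new pool, up to $2D$ times.

The Gram determinant of the kept gradients is at least $0.0075^{2m}$. By Minkowski's determinant inequality, the determinant in the theorem is at least $(1+10^5\cdot0.0075^2)^m\ge6^m$ for the computed gradients. It is at least $4^m$ for the exact ones, since the singular values change negligibly.

The procedure stores $\Ot(1)$ matrices of size $D\times D$, the pool, and at most $m$ gradients. It makes polynomially many evaluations, and its total failure probability is at most $e^{-D/2}$.
\end{proof}

\appendix
\section{Additional Helper Lemmas}\label{app}

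\begin{proof}[Proof of Fact~\ref{fact:la}]
Products are immediate. For the rest, scale the entries to integers of $\Ot(1)$ bits. Berkowitz's recurrence \cite{Ber} computes the characteristic polynomial using matrix-vector products, without division, while storing $O(d)$ ring elements. Run it modulo $\Ot(d)$ small primes, and combine the results by the Chinese remainder theorem, as in \cite{LNY}. This computes any minor exactly, in $\Ot(d)$ bits. Entries of inverses and Cholesky factors are obtained from minors by divisions and square roots.
\end{proof}

\begin{lemma}\label{lem:wave}
Let $\chi$ be a wave of amplitude $a$. If $|y-y'|\ge\lambda$ and $\lambda\le a/8$, then $|\chi(y)-\chi(y')|\ge\lambda$ with probability at least $1/100$.
\end{lemma}

\begin{proof}
Let $\delta=\dist(y-y',p\mathbb Z)$. If $|y-y'|\le7a/8$, then $\delta\ge\lambda$ always. Otherwise $|y-y'|/p$ ranges over an interval of length at least $7/16$, and its density varies by a factor of at most $4$. At least $3/7$ of that interval is at distance at least $1/8$ from the integers. So $\delta\ge\lambda$ with probability at least $1/7$.

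Fix such a $p$. If $\delta\le p/4$, then with probability at least $1/2$ over the phase, the two points lie on the same linear piece modulo $p$, and the difference equals $\delta$. If $\delta>p/4$, then with probability $1/8$ we have $\chi(y)\le p/16$. In that case the difference is at least $\delta-p/8\ge\lambda$.
\end{proof}

\end{document}
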